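\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\def\H{\mathcal{H}}
\def\calS{\mathcal{S}}
\def\calP{\mathcal{P}}
\def\calC{\mathcal{C}}
\def\calU{\mathcal{U}}
\def\calF{\mathcal{F}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\FDP}{FDP}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Bandit Multiple Testing with Sequential Tests\\ Chosen in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit multiple testing, false discoveries are controlled under arbitrary adaptive sampling by committing to an always-valid $p$-value or an e-process before the experiment. Every hypothesis pays for this commitment in power. We show that it is unnecessary when there are many discoveries. The analyst may look at all the data, draw any rejection boundary and any futility boundary for the sample mean, and use the resulting sequential test as if it had been specified in advance. With $R$ discoveries this costs $\widetilde O(R^{-1/3})$ in the false discovery proportion, simultaneously over all times and sampling rules, for arbitrary sub-Gaussian arms. The exponent is sharp. Up to this vanishing change of level, a single anytime-valid procedure makes as many discoveries as Benjamini--Hochberg with the best mean-based always-valid $p$-value or e-process in hindsight. Under equal allocation it matches fixed-sample Benjamini--Hochberg at every sample size, which no $p$-value fixed in advance can do. We also prove a converse: every valid monotone selection rule based on the means and sample sizes of the selected arms is nearly contained in ours, on every data set.
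\end{abstract}

\section{Introduction}

An experimenter compares $n$ treatments with a baseline and decides as she goes which one to measure next. At every moment she wants a list of discoveries of which at most a fraction $\delta$ are false. Had she fixed the sample sizes beforehand, she could apply the Benjamini--Hochberg (BH) procedure \cite{bh} to ordinary $p$-values. Adaptive sampling invalidates those $p$-values, since a treatment with no effect can be measured until it looks significant.

Jamieson and Jain \cite{jj} showed how to control the false discovery rate (FDR) however the measurements are allocated: fix a confidence boundary that holds at all sample sizes, convert it to always-valid $p$-values, and run BH. Later work replaced the $p$-values by e-processes \cite{xwr,lin}, but kept the first step. This step is expensive. A boundary fixed in advance must spread its error probability over all the sample sizes that might turn out to matter, and it gets no credit for the treatments that the experimenter abandons early. Each of the $n$ hypotheses is insured against every experiment that could have been run, although only one was.

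In this paper we show that the boundary can be drawn \emph{after} the experiment, to fit the experiment that took place. For one hypothesis this would be meaningless. For many hypotheses it still looks like overfitting, because a boundary has one free parameter per sample size and there may be far more sample sizes than hypotheses. Nevertheless, the number of nulls that pass a sequential test is close to its expectation for all sequential tests at once.

\subsection{Problem Statement}

There are $n$ independent arms. Arm $i$ has i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, and $\E e^{s(X_{i,1}-\mu_i)}\le e^{s^2/2}$ for all $s\in\R$. The laws may differ from arm to arm. We center the rewards so that the baseline is $0$, and set
\[
\H_0=\{i:\mu_i\le 0\},\qquad \H_1=\{i:\mu_i>0\},\qquad Z_{i,m}=\frac1{\sqrt m}\sum_{j=1}^m X_{i,j}.
\]
This includes the bounded and sub-Gaussian models of \cite{jj}. The analyst knows a class $\calP$ containing the laws of the null arms. It may be the class of all such laws with mean at most $0$, or a smaller one such as $\{\mathcal N(\mu,1):\mu\le0\}$.

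At each time $t$ a sampling rule pulls an arm and reveals its next reward. We write $T_i(t)$ for the number of pulls of arm $i$ so far. The sampling rule is arbitrary and need not be known to the analyst, who outputs a set $\calS_t\subseteq[n]$. The false discovery proportion of a set is $\FDP(\calS)=|\calS\cap\H_0|/(|\calS|\vee1)$, and its true positive rate (TPR) is $\E|\calS\cap\H_1|/|\H_1|$.

\begin{definition}[Anytime FDR-$\delta$]
A procedure is anytime FDR-$\delta$ if $\E[\sup_t\FDP(\calS_t)]\le\delta$ for every instance with null laws in $\calP$ and every sampling rule.
\end{definition}

This implies FDR control at every fixed time, as required in \cite{jj}, and at every stopping time, as required in \cite{xwr}. Throughout we fix a number $\kappa\in(0,1]$, the smallest score at which an arm may be declared a discovery. Constants may depend on $\kappa$, and the reader may take $\kappa=1$.

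\begin{definition}[Sequential test]
A sequential test $\theta$ with horizon $T$ consists of a futility boundary $a_1,\dots,a_T\in[-\infty,\infty]$ and a rejection boundary $b_1,\dots,b_T\in[\kappa,\infty]$. A sequence $(z_m)$ \emph{passes} $\theta$ at $m\le T$ if
\[
z_m\ge b_m\qquad\text{and}\qquad z_l\ge a_l\ \text{ for all } l<m .
\]
Any of these inequalities may be made strict. The sequence passes $\theta$ if it does so at some $m$. We write $\size(\theta)$ for the supremum, over reward laws in $\calP$, of the probability that an arm's scores pass $\theta$.
\end{definition}

The boundaries need not be monotone or smooth. Examples include fixed-sample tests, group-sequential designs, Wald's test for a Gaussian mean, mixture likelihood ratio tests and iterated-logarithm boundaries.

\subsection{Contributions and Informal Summary of Main Results}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
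\toprule
& Any sampling & Fixed in & Level at which & $\log\log m$ in each\\
& rule & advance & BH is run & threshold\\
\midrule
Fixed-sample BH \cite{bh} & no & sample sizes & $\delta$ & no\\
Always-valid BH \cite{jj} & yes & boundary & $\asymp\delta/\log(1/\delta)$ & yes\\
e-BH \cite{xwr,lin} & yes & e-process & $\delta$ & yes\\
Theorem~\ref{thm:main} & yes & none of these & $\delta-\widetilde O(R^{-1/3})$ & no\\
\bottomrule
\end{tabular}
\caption{\small Informal comparison when $R$ discoveries are made. The last column refers to $m$ samples from every arm. The notation $\widetilde O$ hides powers of $\log(nm/\delta)$.}\label{tab}
\end{table}

Our central result, Theorem~\ref{thm:uniform}, is a uniform law of large numbers over all sequential tests. If $\lambda$ null arms are expected to pass a test, then $\lambda\pm\widetilde O(\lambda^{2/3}+1)$ of them do. The horizon $T$ enters only through logarithms. Counting parameters would give an error of order $\sqrt{\lambda T}$, which says nothing once the arms have more samples than there are discoveries.

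This gives the procedure in the last row of Table~\ref{tab} (Theorem~\ref{thm:main}). Three further results show how little room is left.
\begin{itemize}
\item Every valid monotone rule that selects arms from their own means and sample sizes is contained in ours, up to factors of $1-\delta$ and $1-R/n$ and lower-order terms (Theorem~\ref{thm:converse}).
\item The exponent $2/3$ cannot be improved, even for Gaussian arms (Theorem~\ref{thm:exponent}).
\item For any always-valid $p$-value or e-process fixed in advance, there are instances on which BH or e-BH has TPR tending to $0$, while ours is asymptotically at least $(1-\delta)^2$ on the same data (Theorem~\ref{thm:separation}).
\end{itemize}
The results are theoretical. The logarithmic factors are large and we have not optimized them, so we claim no gain when discoveries are few.

\subsection{Related work}

The closest work is \cite{jj}, and we take from it the idea of analyzing each null arm through its complete reward sequence, which no sampling rule can affect. Lemma 2 of that paper rests on a bound for the number of nulls that ever cross a given boundary, uniformly over the boundary's level. Theorem~\ref{thm:uniform} is uniform over its shape as well. Su \cite{su} sharpened the $\log(1/\delta)$ correction of \cite{jj}, and Xu, Wang and Ramdas \cite{xwr} removed it by using the e-BH procedure \cite{wr}. Recent work develops sampling rules \cite{lin} and closure principles \cite{deheide} for e-processes. In all of these the method of measuring evidence is specified before the data it is applied to.

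Posch, Zehetmayer and Bauer \cite{pzb} observed that optional stopping can be harmless in large-scale testing. They showed, asymptotically in $n$ and away from the global null, that BH remains valid when all hypotheses share one data-dependent sample size. Our equal-allocation corollary is a finite-sample form of their observation. Koning and van Meer \cite{kvm} make a single test anytime valid without loss of power at one prespecified sample size.

Empirical Bayes methods also learn their tests from the data. Ignatiadis, Wang and Ramdas \cite{iwr} obtain asymptotically valid data-driven e-values for fixed designs. Wang and Sun \cite{ws} and Adusumilli, Gu and Tao \cite{agt} treat adaptive designs with randomly drawn effects. Our guarantee holds for fixed means and finite $n$, and uses no model for the non-null arms. The step from a simultaneous bound on null counts to post hoc control of the FDP is standard \cite{gw,gs,kr}.

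On the technical side, Kuelbs, Kurtz and Zinn \cite{kkz} study empirical processes indexed by one time and one level. Kuelbs and Zinn \cite{kz} study the empirical probability that a process stays below a curve, over restricted families of curves. Our chaining argument and our lower bound follow the usual pattern for large classes of sets \cite{dudley}. Our stability lemma is a distribution-free counterpart of the Girsanov argument used to compare Brownian crossing probabilities \cite{nfk}. We are not aware of an earlier bound of this strength over unrestricted boundaries.

\section{Algorithm and Discussion}

For a confidence parameter $\alpha\in(0,1)$ and a horizon $T$, define
\[
D_T=C\log^{14}(2nT/\alpha),\qquad \err_T(x)=D_T^{1/3}x^{2/3}+D_T ,
\]
where $C$ is the constant of Theorem~\ref{thm:uniform}, taken large enough that $D_T\ge1$.

\begin{algorithm}[h]
\textbf{Input:} level $\delta\in(0,1/2]$, null class $\calP$. Set $\alpha=\delta/(2n)$ and $\delta'=\delta-\alpha$.\\
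\textbf{For} $t=1,2,\dots$\\
\hspace*{.25in}\textbf{Observe} the reward of whichever arm is pulled.\\
\hspace*{.25in}For each test $\theta$, let $\calS_t(\theta)=\{i: \text{arm $i$ passes $\theta$ at some } m\le T_i(t)\}$.\\
\hspace*{.25in}Call a test $\theta$ with horizon $T\le t$ \emph{admissible} if
\[
n\size(\theta)+\err_T\big(n\size(\theta)\big)\le\delta'\,|\calS_t(\theta)| .
\]
\hspace*{.25in}\textbf{Output} a largest set $\calS_t=\calS_t(\theta)$ with $\theta$ admissible, or $\emptyset$ if there is none.
\caption{\small Benjamini--Hochberg with the sequential test chosen in hindsight.}\label{alg}
\end{algorithm}

BH searches a one-parameter family of tests for the largest set satisfying $n\size(\theta)\le\delta|\calS_t(\theta)|$. Algorithm~\ref{alg} searches all sequential tests. We do not claim that the full search is computationally efficient. Every admissible test is safe to use, so any heuristic search retains the false alarm guarantee.

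\subsection{False alarm control}

Let $N(\theta)$ be the number of null arms whose complete score sequence passes $\theta$, and let $\lambda(\theta)=\E N(\theta)$. Whatever the sampling rule does,
\begin{equation}\label{eq:basic}
|\calS_t(\theta)\cap\H_0|\le N(\theta)\qquad\text{and}\qquad\lambda(\theta)\le n\size(\theta).
\end{equation}

\begin{theorem}[All sequential tests at once]\label{thm:uniform}
There is a constant $C$, depending only on $\kappa$, such that for every instance and every $\alpha\in(0,1)$ the following holds with probability at least $1-\alpha$. For every $T\ge1$ and every sequential test $\theta$ with horizon $T$,
\[
|N(\theta)-\lambda(\theta)|\le\err_T(\lambda(\theta)).
\]
\end{theorem}

Here is the idea, ignoring logarithms. Group the sample sizes into $h^{-2}$ blocks of relative length $h^2$. Within a block the score moves by about $h$. Replacing the scores by their block maxima or block minima gives an outer and an inner approximation of the test, each with $h^{-2}$ parameters.

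The main step is to show that the two approximations have the same probability up to a \emph{factor} $1+h$, however irregular the boundaries and the reward law. To do so we replace the $m$th reward by the larger of two independent draws, with probability $h/\sqrt m$. This lifts the scores by $h$ wherever a lift is needed, and changes the likelihood only by a factor $1+h$. Chaining over the block lengths then leaves an error of $\lambda h+\sqrt{\lambda/h}$, and we take $h=\lambda^{-1/3}$.

\begin{remark}[Confidence bounds]
Theorem~\ref{thm:uniform} also applies to the centered rewards $X_{i,j}-\mu_i$, for which every arm is null. So one may choose lower confidence bounds $(Z_{i,m}-b_m)/\sqrt m$ for $\mu_i$, with $b_m\ge\kappa$ and $m\le T$, after seeing the data. If their nominal failure probability per arm is $x$, then at most $nx+\err_T(nx)$ arms ever violate them.
\end{remark}

\subsection{Choosing the test to boost statistical power}

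\textbf{The rejection boundary} can be made infinite at all sample sizes where it is not needed. If the candidate arms all have $m$ samples, only $b_m$ need be finite, and $\size(\theta)$ is an ordinary fixed-sample tail probability. It does not matter how $m$ or the candidates were chosen.

\textbf{The futility boundary} gives credit for abandoned arms. Say that $\theta$ is \emph{settled} for an arm if its observed rewards determine whether it passes. Suppose that $\theta$ is settled for all arms but one, and that every null law attains $\size(\theta)$. Then on the event of Theorem~\ref{thm:uniform},
\begin{equation}\label{eq:exact}
\big|\,|\calS_t(\theta)\cap\H_0|-|\H_0|\size(\theta)\,\big|\le\err_T(n\size(\theta))+1 .
\end{equation}
To first order, the estimate $n\size(\theta)$ is then conservative only by the factor $n/|\H_0|$, as for BH in a fixed design.

This applies to the upper confidence bound sampler of \cite{jj} in its FDR and TPR setting. After pulling every arm once, that sampler pulls the undiscovered arm with the largest index $f(m,Z_{i,m})$, where $m=T_i(t)$ and $f(m,\cdot)$ is an increasing affine function. Assume that the rewards have no atoms, so that there are no ties. Let $b$ be any rejection boundary that all discovered arms have crossed. Let $u$ be the smallest index at which an arm has been pulled, and define $a_m$ by $f(m,a_m)=u$.

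Every arm that has crossed $b$ has passed this test, since it was pulled at all of its earlier states. Now consider the round in which $u$ was attained. An arm that has not crossed $b$ either was pulled in that round, or had index below $u$ and has not been pulled since. In the second case it has failed the test. So at most one arm is unsettled, and \eqref{eq:exact} holds even though $u$ and $b$ depend on all of the data.

\section{Main Results}

From now on $\alpha=\delta/(2n)$, as in Algorithm~\ref{alg}. All proofs are in the appendix.

\begin{theorem}[FDR, power]\label{thm:main}
With probability at least $1-\alpha$, we have $\FDP(\calS_t(\theta))\le\delta'$ for all times $t$ and all admissible $\theta$. In particular, Algorithm~\ref{alg} is anytime FDR-$\delta$.

Moreover, suppose that by time $t$ some $R\ge1$ arms have passed a test with horizon $T\le t$ and size at most $qR/n$, where
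\[
q\le\delta-3(D_T/R)^{1/3}.
\]
Then that test is admissible and $|\calS_t|\ge R$. This holds on every data set, and the test may depend on the data.
\end{theorem}

The second statement covers the $R$ rejections of each of the following procedures run at level $q$.
\begin{enumerate}
\item BH applied to any always-valid $p$-value $p(m,Z_{i,m})$ that is nonincreasing in the score, or to its running minimum. The test rejects when $p(m,z)\le qR/n$. This includes the $p$-values of \cite{jj} for every deterministic confidence width.
\item e-BH applied to any e-process that is a function of $(m,Z_{i,m})$, nondecreasing in the score. Its reciprocal is such a $p$-value. This includes every mixture $\int_0^\infty e^{s\sqrt m Z_{i,m}-s^2m/2}\,dF(s)$.
\item Fixed-sample BH based on the sample means, at any time when all arms have equally many samples.
\end{enumerate}
These procedures are required to reject only at scores of at least $\kappa$. That is automatic when $\mathcal N(0,1)\in\calP$ and $\delta\le0.15$.

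The guarantees in \cite{jj,xwr} apply to any set of arms satisfying a self-consistency condition \cite{br}. We next ask how weak a condition of this kind can be.

\begin{definition}[Selection rule]
A \emph{report} is a pair $(m,z)$ with $z\ge\kappa$. At time $t$, an arm with score at least $\kappa$ reports $(T_i(t),Z_{i,T_i(t)})$. A \emph{selection rule} is a family $\calC$ of finite multisets of reports that is closed under increasing the scores. It is \emph{valid} if $\E\FDP(\calS)\le\delta$ for every instance with null laws in $\calP$, every sampling rule, and every set $\calS$ chosen at a bounded stopping time that is empty or has its multiset of reports in $\calC$.
\end{definition}

For a multiset $B$ of reports, let $\theta_B$ be the test with $a\equiv-\infty$ and $b_m=\min\{z:(m,z)\in B\}$, where $\min\emptyset=\infty$. Its size is the chance that a null arm ever does as well as one of the reports. By Theorem~\ref{thm:uniform}, it is valid to accept every multiset $A$ of $R$ reports, with sample sizes at most $T$, that has a sub-multiset $B$ with
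\begin{equation}\label{eq:sufficient}
|A\setminus B|+n\size(\theta_B)\le\delta'R-\err_T(R).
\end{equation}
This remains valid if each arm may report any of its past states. Almost nothing else can be accepted.

\begin{theorem}[Converse]\label{thm:converse}
Suppose that $\calP$ has a stochastically largest member. Let $\calC$ be a valid selection rule, and let $A\in\calC$ consist of $1\le R<n$ reports with sample sizes at most $T$. Then some $B\subseteq A$ satisfies
\[
\max\big\{|A\setminus B|,\ (n-R)\size(\theta_B)\big\}\le\delta R+\err_T(R)+1 .
\]
If $\calC$ remains valid when each arm may report any of its past states, the maximum can be replaced by the sum.
\end{theorem}

Fix $\delta$ and suppose that $D_T\ll R\ll n$. Whatever set a valid rule selects, a fraction $1-\delta-o(1)$ of it satisfies our criterion at level $\delta/(1-\delta)+o(1)$. For rules that may use past states, as running-minimum $p$-values do, condition \eqref{eq:sufficient} is necessary and sufficient to first order. The theorem does not cover procedures that use other features of the data, for example to estimate $|\H_0|$.

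For a test fixed in advance, $N(\theta)$ fluctuates by at most about $\sqrt{\lambda(\theta)}$. Hindsight costs strictly more.

\begin{theorem}[The exponent is sharp]\label{thm:exponent}
There are absolute constants $c,r_0>0$ with the following property. Let all $n$ arms be $\mathcal N(0,1)$ and let $r_0\le r\le n$. With probability at least $3/4$ there is a test $\theta$ with horizon at most $r$ such that
\[
\lambda(\theta)\le r\qquad\text{and}\qquad N(\theta)\ge\lambda(\theta)+c\,r^{2/3}.
\]
When $r=n$, no futility boundary is needed.
\end{theorem}

Our last theorem shows that committing in advance can lose all of the power. Here an always-valid $p$-value is any sequence $P_m$ of functions of an arm's first $m$ rewards such that $\P(\inf_mP_m\le x)\le x$ for all $x$ under $\mathcal N(0,1)$. It may depend on $n$ and on the whole reward sequence. Let $z_x$ denote the upper $x$-quantile of $\mathcal N(0,1)$.

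\begin{theorem}[The cost of committing in advance]\label{thm:separation}
Fix $\delta\in(0,1/2]$ and $\pi\in(0,1)$. Let $\zeta=z_{\delta\pi/4}+z_\delta$ and $\calP=\{\mathcal N(\mu,1):\mu\le0\}$. For an integer $1\le m\le n$, let $\lceil\pi n\rceil$ arms be $\mathcal N(\zeta/\sqrt m,1)$, let the others be $\mathcal N(0,1)$, and pull every arm $m$ times. As $n\to\infty$:
\begin{enumerate}
\item[(a)] For every sequence $m=m(n)$, the TPR of Algorithm~\ref{alg} is at least $(1-\delta)^2-o(1)$.
\item[(b)] For every always-valid $p$-value there is a sequence $m=m(n)$ along which BH at level $\delta$ has TPR $o(1)$. The same holds for e-BH with any e-process.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{bh} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 1995.
\bibitem{jj} K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. \emph{NeurIPS}, 2018. arXiv:1809.02235.
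\bibitem{xwr} Z. Xu, R. Wang and A. Ramdas. A unified framework for bandit multiple testing. \emph{NeurIPS}, 2021. arXiv:2107.07322.
\bibitem{lin} Z. Lin, W. Ma, Z. Ren and Y. Wei. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651, 2026.
\bibitem{su} W. J. Su. The FDR-linking theorem. arXiv preprint, 2018.
\bibitem{wr} R. Wang and A. Ramdas. False discovery rate control with e-values. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{deheide} R. de Heide. Dynamic $e$-closure for online hypotheses with any-time-valid evidence: closure principles and projective mergers. arXiv:2608.09927, 2026.
\bibitem{pzb} M. Posch, S. Zehetmayer and P. Bauer. Hunting for significance with the false discovery rate. \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem{kvm} N. W. Koning and S. van Meer. Sequentializing a test: anytime validity is free. arXiv preprint, 2025.
\bibitem{iwr} N. Ignatiadis, R. Wang and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812, 2024.
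\bibitem{ws} W. Wang and W. Sun. Multistage adaptive testing of sparse signals. arXiv:1707.07215, 2017.
\bibitem{agt} K. Adusumilli, J. Gu and J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.
\bibitem{gw} C. Genovese and L. Wasserman. Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.}, 2006.
\bibitem{gs} J. Goeman and A. Solari. Multiple testing for exploratory research. \emph{Statist. Sci.}, 2011.
\bibitem{kr} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 2020.
\bibitem{kkz} J. Kuelbs, T. Kurtz and J. Zinn. A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.}, 2013.
\bibitem{kz} J. Kuelbs and J. Zinn. Half-region depth for stochastic processes. \emph{J. Multivariate Anal.}, 2015.
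\bibitem{dudley} R. M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
\bibitem{nfk} A. Novikov, V. Frishling and N. Kordzakhia. Approximations of boundary crossing probabilities for a Brownian motion. \emph{J. Appl. Probab.}, 1999.
\bibitem{br} G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2008.
\bibitem{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 2003.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 1971.
\bibitem{farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\end{thebibliography}

\appendix

\section{Analysis Preliminaries}

We write $f\lesssim g$ if $f\le Cg$ for a constant depending only on $\kappa$. Besides the inequalities of Hoeffding, Doob and Dvoretzky--Kiefer--Wolfowitz, we use four standard facts.

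\begin{enumerate}
\item[(F1)] (Bernstein.) If $N$ is a sum of independent indicators with mean $\lambda$, then $\P(|N-\lambda|>\sqrt{2\lambda H}+H)\le2e^{-H}$ for all $H>0$.
\item[(F2)] (Maurer \cite{maurer}.) If $Y_j\ge0$ are independent and $y=\sum_j\E Y_j>0$, then $\P(\sum_jY_j\le y/2)\le\exp(-y^2/(8\sum_j\E Y_j^2))$.
\item[(F3)] (Sparre Andersen; see \cite[Ch.~XII]{feller}.) A standard Gaussian random walk stays at or below $0$ for $j\ge1$ steps with probability $q_j=\binom{2j}{j}4^{-j}\in[\frac1{2\sqrt j},\frac1{\sqrt j}]$. Hence it stays at or below $1$ with probability at most $q_{j+1}/\P(\mathcal N(0,1)\le-1)\le7/\sqrt j$.
\item[(F4)] (K\H{o}nig--Ore.) In a finite bipartite graph with one side $A$, a maximum matching has size $\min_{B\subseteq A}\{|A\setminus B|+|\text{neighbors of }B|\}$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:uniform}}

Fix a horizon $T$ and put
\[
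\alpha_T=\frac{\alpha}{2T^2},\qquad L=2\log\frac{4nT}{\alpha_T}.
\]
We prove the bound for this horizon with failure probability $\alpha_T$, and with a constant multiple of $L^{14}$ in place of $D_T$. This suffices, because $\sum_T\alpha_T\le\alpha$ and $L\lesssim\log(2nT/\alpha)$. Note that $L\ge\max\{2,\log(eT),\log_2(2T)\}$ and $4T^2e^{-L}\le1/n$.

We identify a test with the set $E\subseteq\R^T$ of sequences that pass it. This set is closed under increasing the coordinates. For any Borel set $F\subseteq\R^T$, let $N(F)$ be the number of null arms whose scores lie in $F$, and let $\lambda(F)=\E N(F)$.

For an integer $\ell\ge0$, cut each range $[2^j,2^{j+1})$ into consecutive blocks of $\max\{1,2^j4^{-\ell}\}$ integers, and intersect the blocks with $[T]$. These partitions become finer as $\ell$ grows. At level $\ell$:
\begin{itemize}
\item there are at most $4^\ell L$ blocks;
\item every block that meets $[1,4^\ell]$ is a single point;
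\item if $m<m'$ lie in the same block, then $m'-m\le4^{-\ell}m$.
\end{itemize}
For $z\in\R^T$, let $\overline z$ and $\underline z$ be obtained by replacing each coordinate by the maximum, respectively the minimum, over its block. Define $E_\ell^+=\{z:\overline z\in E\}$ and $E_\ell^-=\{z:\underline z\in E\}$. Then
\[
E_\ell^-\subseteq E\subseteq E_{\ell+1}^+\subseteq E_\ell^+ .
\]

\begin{lemma}[Stability]\label{lem:stable}
There is a constant $C_1\ge1$ such that the following holds with $\Gamma=C_1L^6$. For every test $E$, every null arm with scores $Z=(Z_1,\dots,Z_T)$, and every $\ell$ with $2^\ell\ge\Gamma$,
\[
\P(Z\in E_\ell^+)\le(1+\Gamma2^{-\ell})\,\P(Z\in E_\ell^-)+\frac1n .
\]
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be the rewards, with mean $\mu\le0$, and let $W_m=\sum_{j\le m}(X_j-\mu)$. Let $\widetilde X_1,\widetilde X_2,\dots$ be an independent copy of the rewards, and put
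\[
d=\E(\widetilde X_1-X_1)_+,\qquad \xi=X_1-\mu .
\]
By Jensen's inequality $\E|\xi|\le2d$. For $0\le s\le1$, the Cauchy--Schwarz inequality and sub-Gaussianity give
\begin{equation}\label{eq:mgf}
\E e^{s\xi}\le1+\tfrac{s^2}2\,\E[\xi^2e^{|\xi|}]\le1+\tfrac{s^2}2\sqrt{\E|\xi|\cdot\E[|\xi|^3e^{2|\xi|}]}\le\exp(C_0s^2\sqrt d)
\end{equation}
for an absolute constant $C_0\ge1$. Set $c_0=(\kappa^2/(4C_0))^2$ and $C_1=48/c_0^2$.

\medskip\noindent\textbf{Case 1: $d<c_0L^{-2}$.} For $m\ge4^\ell$ we have $s=2L/(\kappa\sqrt m)\le1$. Chernoff's bound and \eqref{eq:mgf} give
\[
\P(Z_m\ge\kappa)\le\P(W_m\ge\kappa\sqrt m)\le\exp\big(-2L+4C_0L^2\sqrt d/\kappa^2\big)\le e^{-L}.
\]
So outside an event of probability $Te^{-L}\le1/n$, the sequence $\overline Z$ can pass only at some $m<4^\ell$. Up to such an $m$ all blocks are single points, and $\underline Z$ passes as well.

\medskip\noindent\textbf{Case 2: $d\ge c_0L^{-2}$.} Put $\gamma=\Gamma2^{-\ell}/(6L)\le1/(6L)$ and $p_m=\gamma/\sqrt m$. Let $\eta_m$ be independent Bernoulli$(p_m)$ variables, independent of everything else, and define
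\[
X_m'=X_m+\eta_m(\widetilde X_m-X_m)_+ .
\]
Let $Z'$ be the scores of these modified rewards. Clearly $Z'\ge Z$.

\emph{The modification lifts the scores.} Let $m\ge4^\ell$. Then $\sum_{j\le m}p_j\ge\gamma\sqrt m\ge C_1L^5/6$. The variable $X_j'-X_j$ is nonnegative, with mean $p_jd$ and second moment $p_j\operatorname{Var}(X_1)\le p_j$. By (F2), outside an event of probability $\exp(-d^2C_1L^5/48)\le e^{-L}$,
\begin{equation}\label{eq:lift}
Z_m'-Z_m\ge d\gamma/2\ge4\sqrt L\,2^{-\ell}.
\end{equation}

\emph{The lift exceeds the movement within a block.} Outside an event of probability $2T^2e^{-L}$,
\begin{equation}\label{eq:modulus}
|W_{m'}-W_m|\le\sqrt{2L(m'-m)}\qquad\text{for all }0\le m<m'\le T .
\end{equation}
Assume \eqref{eq:modulus}, and assume \eqref{eq:lift} for all $4^\ell\le m\le T$. Suppose that $\overline Z$ passes at a time in block $J$. Then $Z_{m_0}>0$ for some $m_0\in J$, and so $|\mu|\sqrt{m_0}\le\sqrt{2L}$. Hence $|\mu|\sqrt m\le2\sqrt L$ for every $m$ in $J$ or in an earlier block. For $m<m'$ in one such block, $\sqrt{m'}-\sqrt m\le4^{-\ell}\sqrt m/2$, and therefore
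\[
|Z_{m'}-Z_m|\le|\mu|(\sqrt{m'}-\sqrt m)+\frac{|W_{m'}-W_m|}{\sqrt{m'}}+|W_m|\Big(\frac1{\sqrt m}-\frac1{\sqrt{m'}}\Big)\le4\sqrt L\,2^{-\ell}.
\]
It follows that $\underline{Z'}\ge\overline Z$ on $J$ and on all earlier blocks. On single-point blocks this is just $Z'\ge Z$, and on the others it follows from \eqref{eq:lift}. Thus $\underline{Z'}$ passes, and we have shown that
\begin{equation}\label{eq:couple}
\P(Z\in E_\ell^+)\le\P(Z'\in E_\ell^-)+3T^2e^{-L}.
\end{equation}

\emph{The modification barely changes the law.} Let $g(x)=\P(X_1<x)-\P(X_1>x)$, so that $|g|\le1$ and $\E g(X_1)=0$. The maximum of two independent rewards has density $1+g$ with respect to the law of $X_1$, whether or not that law has atoms. So $(X_1',\dots,X_T')$ has density $\Lambda(x)=\prod_m(1+p_mg(x_m))$ with respect to the law of $(X_1,\dots,X_T)$.

We have $\log\Lambda(X')\le\sum_mp_mg(X_m')$, and this sum has mean at most $\sum_mp_m^2\le\gamma^2L$. By Hoeffding's inequality it exceeds $\gamma^2L+\sqrt2\gamma L$, which is at most $3\gamma L$, with probability at most $e^{-L}$. Hence
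\[
\P(Z'\in E_\ell^-)\le e^{3\gamma L}\,\P(Z\in E_\ell^-)+e^{-L}.
\]
Since $3\gamma L\le1/2$, we have $e^{3\gamma L}\le1+6\gamma L=1+\Gamma2^{-\ell}$. Together with \eqref{eq:couple} this proves the lemma.
\end{proof}

We now prove Theorem~\ref{thm:uniform}. A test is specified by upper half-lines $A_m$ and $B_m\subseteq[\kappa,\infty)$, where we count $\emptyset$ and $\R$ as half-lines. A sequence passes at $m$ if $z_m\in B_m$ and $z_l\in A_l$ for all $l<m$.

\medskip\noindent\textbf{Step 1: finitely many thresholds.} Let $\nu$ be the sum of the laws of $Z_{i,m}$ over $i\in\H_0$ and $m\le T$. Its total mass is at most $nT$. Using quantiles of $\nu$, choose at most $nT^2$ points whose complement consists of open intervals of $\nu$-mass at most $1/T$ each, and add the point $\kappa$. Let $\calU$ consist of $\emptyset$, $\R$, and the open and closed upper half-lines starting at these points. Then $|\calU|\le6nT^2\le e^L$.

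Every upper half-line lies between two members of $\calU$ whose difference has $\nu$-mass at most $1/T$. So every test lies between two tests built from $\calU$ whose values of $\lambda$ differ by at most $2$. It therefore suffices to treat tests built from $\calU$, and we consider only these from now on.

\medskip\noindent\textbf{Step 2: a union bound at each level.} A sequence with constant value $y_J$ on each block $J$ passes if and only if, for some $J$, we have $y_J\in B_J$ and $y_{J'}\in A_{J'}$ for all earlier blocks $J'$. Here
\[
A_J=\bigcap_{l\in J}A_l,\qquad B_J=\bigcup_{m\in J}\Big(B_m\cap\bigcap_{l\in J,\ l<m}A_l\Big).
\]
These sets belong to $\calU$, because $\calU$ is totally ordered by inclusion. Thus the pair $(E_\ell^+,E_\ell^-)$ takes at most $|\calU|^{2\cdot4^\ell L}\le\exp(2\cdot4^\ell L^2)$ values as the test varies.

Let $\calF_\ell$ be the family of all sets of the forms $E_\ell^+$, $E_\ell^+\setminus E_{\ell+1}^+$ and $E_\ell^+\setminus E_\ell^-$. Then $\log|\calF_\ell|\le11\cdot4^\ell L^2$. Put $H_\ell=12\cdot4^\ell L^2$. By (F1), outside an event of probability $\sum_{\ell\ge1}2\exp(-4^\ell L^2)\le\alpha_T$,
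\begin{equation}\label{eq:bern}
|N(F)-\lambda(F)|\le\sqrt{2\lambda(F)H_\ell}+H_\ell\qquad\text{for all }\ell\ge1\text{ and }F\in\calF_\ell .
\end{equation}

\medskip\noindent\textbf{Step 3: chaining.} Assume \eqref{eq:bern} and fix a test $E$. Put
\[
\bar\lambda=\lambda(E)+\Gamma^2L^2,\qquad\omega=(\Gamma L\bar\lambda)^{2/3}.
\]
Let $\ell_0$ and $\ell_1$ be the smallest integers with $2^{\ell_0}\ge\Gamma$ and $2^{\ell_1}\ge(\Gamma\bar\lambda/L^2)^{1/3}$. Then $1\le\ell_0\le\ell_1$, and for $\ell_0\le\ell\le\ell_1$,
\[
\Gamma2^{-\ell}\bar\lambda\le2^{\ell_1-\ell}\omega,\qquad H_\ell\le48\cdot4^{\ell-\ell_1}\omega .
\]
Summing Lemma~\ref{lem:stable} over the null arms gives
\[
\lambda(E_\ell^+\setminus E_{\ell+1}^+)\le\lambda(E_\ell^+\setminus E_\ell^-)\le\Gamma2^{-\ell}\bar\lambda+1\le2\cdot2^{\ell_1-\ell}\omega ,
\]
and also $\lambda(E_{\ell_0}^+)\le2\bar\lambda\le4\Gamma2^{-\ell_0}\bar\lambda\le4\cdot2^{\ell_1-\ell_0}\omega$. By \eqref{eq:bern}, each of these sets $F$ at level $\ell$ satisfies
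\[
|N(F)-\lambda(F)|\le68\cdot2^{(\ell-\ell_1)/2}\omega .
\]
The set $E_{\ell_1}^+$ is obtained from $E_{\ell_0}^+$ by removing the disjoint sets $E_\ell^+\setminus E_{\ell+1}^+$ for $\ell_0\le\ell<\ell_1$. Summing the geometric series gives $|N(E_{\ell_1}^+)-\lambda(E_{\ell_1}^+)|\lesssim\omega$.

Finally, $E_{\ell_1}^+\setminus E$ is contained in $E_{\ell_1}^+\setminus E_{\ell_1}^-$, for which both $\lambda$ and $N$ are $\lesssim\omega$. Therefore
\[
|N(E)-\lambda(E)|\lesssim\omega\le(\Gamma^2L^2)^{1/3}\lambda(E)^{2/3}+\Gamma^2L^2 .
\]
Since $\Gamma^2L^2=C_1^2L^{14}$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}

On the event of Theorem~\ref{thm:uniform}, inequality \eqref{eq:basic} shows that every admissible test satisfies
\[
|\calS_t(\theta)\cap\H_0|\le n\size(\theta)+\err_T(n\size(\theta))\le\delta'|\calS_t(\theta)| .
\]
Hence $\E[\sup_t\FDP(\calS_t)]\le\delta'+\alpha=\delta$.

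For the second statement, note that $0\le q\le1$, so the condition on $q$ forces $D_T\le R$. Both $D_T$ and $\alpha R\le1$ are then at most $D_T^{1/3}R^{2/3}$. Thus
\[
n\size(\theta)+\err_T(n\size(\theta))+\alpha R\le qR+3D_T^{1/3}R^{2/3}\le\delta R .
\]
As $R\le|\calS_t(\theta)|$, the test is admissible. \qed

\section{Proof of Theorem~\ref{thm:converse}}

If $\delta R+\err_T(R)+1\ge R$, take $B=\emptyset$. So assume that $\delta R+1<R-\err_T(R)$. In particular $R>D_T$.

Consider the following instance. There are $n-R$ null arms with the stochastically largest law in $\calP$. For each report $(m,z)\in A$ there is one non-null arm with constant reward $z/\sqrt m$, which produces exactly that report after $m$ pulls. Passing a test is monotone in the rewards, so
\[
\lambda(\theta_B)=(n-R)\size(\theta_B)\qquad\text{for all }B\subseteq A .
\]
Join null arm $i$ to report $(m,z)$ if $Z_{i,m}\ge z$. In this bipartite graph, $B$ has exactly $N(\theta_B)$ neighbors.

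\medskip\noindent\textbf{Current reports.} Visit the null arms one at a time. Pull each until, for some unclaimed report $(m,z)\in A$, it has exactly $m$ samples and score at least $z$. It then claims one such report and is not pulled again. If this has not happened after $T$ pulls, move on. At the end, pull the constant arm of each unclaimed report until it produces that report.

Let $M$ be the number of claims and $B$ the multiset of unclaimed reports, so that $|A\setminus B|=M$. A null arm that made no claim was pulled $T$ times while all of $B$ was available, so it is not a neighbor of $B$. Hence $N(\theta_B)\le M$.

Select the $M$ null arms that made claims, together with the constant arms of $B$. Their reports are obtained from $A$ by increasing scores, so they form a member of $\calC$. The selected set has FDP equal to $M/R$, and validity gives $\E M\le\delta R$. By Markov's inequality,
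\[
\P(M\le\delta R+1)\ge\frac1{\delta R+1}>\alpha .
\]
Fix an outcome on which $M\le\delta R+1$ and the conclusion of Theorem~\ref{thm:uniform} holds. Writing $\lambda=\lambda(\theta_B)$, we have
\[
\lambda-\err_T(\lambda)\le N(\theta_B)\le M<R-\err_T(R).
\]
The function $x-\err_T(x)$ is increasing on $[D_T,\infty)$, so $\lambda<R$. Therefore $\lambda\le N(\theta_B)+\err_T(R)$. Since $|A\setminus B|$ and $N(\theta_B)$ are both at most $\delta R+1$, the first claim follows.

\medskip\noindent\textbf{Past reports.} Pull every arm $T$ times and take a maximum matching in the graph, of size $M$. Select the matched null arms and the constant arms of the unmatched reports, each at the sample size of its report. Again $\E M\le\delta R$. By (F4), some $B\subseteq A$ has $|A\setminus B|+N(\theta_B)=M$. As before, there is an outcome with $M\le\delta R+1$ and $\lambda(\theta_B)\le N(\theta_B)+\err_T(R)$. This proves the second claim. \qed

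\section{Proof of Theorem~\ref{thm:exponent}}

We start from a flat barrier and lower it slightly wherever an arm narrowly missed it. In this proof all constants are absolute and $r$ is large.

Let $M=\lceil r^{2/3}\rceil$, and write $S_m=X_1+\dots+X_m$ for the partial sums of one arm. Choose $a\in[-\infty,\infty)$ with $\P(X_1\ge a)=r/n$, and let $\P'$ and $\E'$ denote conditioning on $X_1\ge a$. Put
\[
h=a_++2\sqrt M,\qquad I=\{M+1,\dots,2M\},\qquad I'=\{m\in I:\min(m-M-1,\,2M-m)\ge M/4\}.
\]
The base test $\theta_0$ is passed if $X_1\ge a$ and $S_m>h$ for some $m\in I$. We will lower the barrier $h$ by a constant $s\in(0,1]$ at some times in $I'$. All tests obtained in this way have horizon $2M\le r$, rejection boundary at least $(2\sqrt M-1)/\sqrt{2M}\ge1$, and $\lambda\le r$. If $r=n$ then $a=-\infty$.

We use the variable $G=X_2+\dots+X_M\sim\mathcal N(0,M-1)$, which is independent of all the other rewards.

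\medskip\noindent\textbf{The cost of one lowering.} Lowering the barrier at $m\in I'$ admits only arms with $X_1\ge a$ and $h-s<S_m\le\max_{l\in I}S_l\le h$. Such an arm has $S_l-S_m\le1$ for all $l\in I$. By (F3), applied to the independent walks before and after $m$, this has $\P'$-probability at most $196/M$. This event does not involve $G$, whose density is at most $M^{-1/2}$. So the lowering increases $\lambda$ by at most
\[
r\cdot\frac{196}{M}\cdot\frac{s}{\sqrt M}\le196\,s .
\]
Take $s=1/392$. By a union bound, lowering the barrier at any $w$ times in $I'$ increases $\lambda$ by at most $w/2$.

\medskip\noindent\textbf{There are many near misses.} Let $m^*$ maximize $S_m$ over $I$. Call an arm a \emph{near miss} if $X_1\ge a$, $m^*\in I'$ and $h-s<S_{m^*}\le h$. By (F3),
\[
\P'(m^*\in I')=\sum_{m\in I'}q_{m-M-1}\,q_{2M-m}\ge\frac M3\cdot\frac1{4M}=\frac1{12}.
\]
Let $Y=S_{m^*}-G-a_+=(X_1-a_+)+\max_{m\in I}(S_m-S_M)$. We have $\E'(X_1-a_+)^2\le2$. Indeed, for $a\le0$ we condition on an event of probability at least $1/2$, and for $a>0$ the overshoot is stochastically smaller than $|X_1|$. Doob's inequality then gives $\E'Y^2\le4+8M$. Hence, for a large enough constant $C_2$,
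\[
\P'\big(m^*\in I',\ |Y|\le C_2\sqrt M\big)\ge1/24 .
\]
The pair $(m^*,Y)$ is independent of $G$. When $|Y|\le C_2\sqrt M$, the conditional probability that $G+Y\in(2\sqrt M-s,2\sqrt M]$ is at least a positive constant times $M^{-1/2}$. So the number $W$ of near misses is binomial with mean at least $c_1r^{2/3}$, for a constant $c_1>0$.

\medskip\noindent\textbf{Conclusion.} By Chebyshev's inequality, with probability at least $3/4$,
\[
W\ge c_1r^{2/3}/2\qquad\text{and}\qquad N(\theta_0)\ge\lambda(\theta_0)-4\sqrt r .
\]
Form $\theta$ by lowering the barrier to $h-s$ at the time $m^*$ of every near miss. Then $N(\theta)\ge N(\theta_0)+W$, while $\lambda(\theta)\le\lambda(\theta_0)+W/2$. Thus $N(\theta)-\lambda(\theta)\ge c_1r^{2/3}/4-4\sqrt r\ge c_1r^{2/3}/8$. \qed

\section{Proof of Theorem~\ref{thm:separation}}

\textbf{Part (a).} Use the test with no futility boundary whose only finite rejection threshold is $b_m=z_{\delta\pi/4}\ge1$. Its size is $\delta\pi/4$, and each non-null arm passes with probability $1-\delta$. With probability tending to one, the number $R$ of arms that pass satisfies $R\ge(1-\delta-o(1))|\H_1|\ge\pi n/3$. The size is then at most $(3\delta/4)R/n$, and $D_m/R\to0$. Theorem~\ref{thm:main} gives $|\calS_t|\ge R$. It also gives $|\calS_t\cap\H_1|\ge(1-\delta)|\calS_t|$ with probability at least $1-\alpha\to1$.

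\medskip\noindent\textbf{Part (b).} In the spirit of Farrell \cite{farrell}, we find a scale at which the $p$-value spends almost none of its error probability. Replace $P_m$ by its running minimum, which can only enlarge the set selected by BH. Let $J=\lfloor(\log n)^{1/3}\rfloor$ and $m_j=J^j$ for $0\le j\le J^2$. For large $n$, all $m_j$ are at most $n$. For $j\ge1$ and $x\in\{1/J,2/J,\dots,1\}$, define
\[
F_{j,x}=\{P_{m_j}\le x<P_{m_{j-1}}\}.
\]
Write $\P_\mu$ for the law of an $\mathcal N(\mu,1)$ arm. For each $x$ these events are disjoint, so $\sum_{j,x}\P_0(F_{j,x})\le J$. Hence some $j$ has $\P_0(F_{j,x})\le1/J$ for all $x$ in the grid. Take $m=m_j$ and $\Delta=\zeta/\sqrt m$.

On the first $m$ rewards, the likelihood ratio of $\P_\Delta$ to $\P_0$ has second moment $e^{\zeta^2}$ under $\P_0$. So $\P_\Delta(F_{j,x})\le e^{\zeta^2/2}J^{-1/2}$. On the first $m_{j-1}$ rewards, the two laws are within total variation distance $\zeta J^{-1/2}$. Therefore
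\[
\P_\Delta(P_m\le x)\le x+O(J^{-1/2})
\]
uniformly over the grid, and by rounding up, uniformly over $x\in[0,1]$.

Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the null and non-null arms separately. With probability tending to one, at most $nx+o(n)$ arms have $P_m\le x$, simultaneously for all $x$. If BH makes $R$ rejections, then taking $x=\delta R/n$ gives $R\le\delta R+o(n)$. Thus $R=o(n)$, and the TPR tends to zero. Finally, e-BH is BH applied to the reciprocals of the e-processes, and these are always-valid $p$-values by Ville's inequality. \qed

\end{document}
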